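\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\vol}{\mathrm{vol}}

\title{Barrier-Assisted Likelihood Estimation for Hawkes Processes:\\ Optimal Risk without a Lower Bound on the Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the excess log-likelihood risk of learning a multi-agent Hawkes process with $D$ parameters from $\bar I$ expected events.
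We prove that maximum likelihood estimation with a logarithmic barrier has expected risk $\mathcal{O}(D/\bar I)$, and that this rate is minimax optimal.
The constant depends only on a bound for the branching ratios and on the size of the cascade that one event triggers.
Exogenous intensities may vanish or be arbitrarily large, decay kernels may be unbounded, and the parameters need not be identifiable.
The bound also holds with probability $1-\delta$, with a deviation term that is optimal up to a power of $\log\log(1/\delta)$ among estimators not tuned to $\delta$.
This removes the parameter norm, the smoothness constant and the logarithm of the sample size from the risk bound of Xu, Chen and Carin (2018).
\end{abstract}

\section{Introduction}
Purchase logs, viewing histories and similar records list the times at which many agents act on a common set of entities.
The multi-agent Hawkes process of \citet{xu2018sup} models each agent by a Hawkes process~\citep{hawkes1971}.
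Every agent has its own exogenous intensities, and all agents share the impact functions.
With $M$ agents, $C$ entities and $L$ decay kernels, there are $D=C(M+CL)$ parameters.

How many events are needed to learn this model?
Theorem 2.1 of \citet{xu2018sup} states that, with probability at least $1-2\delta$, maximum likelihood estimation (MLE) from $I_\Sigma$ events has excess risk
\begin{equation}\label{old}
\mathcal{O}\Bigl(\frac{R\tau\,(D\log I_\Sigma+\log\frac{2}{\delta})}{I_\Sigma}\Bigr),\qquad \tau=\Bigl(\frac{LGI}{\lambda_0}\Bigr)^2 .
\end{equation}
Here $R$ bounds the squared norm of the parameters, $G$ bounds the squared kernels, $I$ is the length of the longest sequence, and $\lambda_0>0$ is a lower bound on every intensity.
The last assumption is restrictive, since a customer may have no interest in most items.
The factor $R\tau$ is also large: $R\ge CM\lambda_0^2$ and $I_\Sigma\le MI$ give $R\tau/I_\Sigma\ge CL^2G^2I$, so \eqref{old} does not tend to zero as data accumulate.
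Later finite-sample results for Hawkes processes use other losses or fix the dimension, and typically require positive intensities or a well-conditioned design.
For the logarithmic loss without such conditions, optimal rates were obtained recently for independent samples~\citep{mourtada2025,compton2026}.

We prove the optimal rate for Hawkes processes.
Adding the barrier $-\sum_j\log\theta_j$ to the negative log-likelihood gives a convex program whose solution has expected excess risk $\mathcal{O}(D/\E I_\Sigma)$.
None of $R$, $\lambda_0$, $G$, $I$ or $\log I_\Sigma$ appears, and for branching ratios bounded away from one the constant is free of $M$, $C$, $L$, the time horizon and the kernels.
We give a matching lower bound.
For the original MLE we replace $R\tau\log I_\Sigma$ by one logarithm.

To our knowledge, these are the first risk bounds for Hawkes likelihoods that are optimal in both dimension and sample size and uniform over all exogenous intensities.
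We do not rely on \eqref{old}.
Its derivation treats the per-event losses as independent samples and infers strong convexity from convexity and smoothness, and neither step is valid in general.
We handle the dependence between events through the branching structure of the process.

\section{Learning Multi-Agent Hawkes Processes with a Barrier}
\subsection{Model}
An event is a point $z=(m,c,t)$ of $\cZ=\{1,\dots,M\}\times\{1,\dots,C\}\times[0,T]$, recording an agent, an entity and a time.
We write $\int\cdot\,dz$ for $\sum_{m,c}\int_0^T\cdot\,dt$.
The data form a finite set $N\subset\cZ$, and the history is empty at time $0$.
The decay kernels $g_1,\dots,g_L$ are nonnegative measurable functions, scaled so that $\int_0^Tg_l=1$.
For $\theta=(\bm U,\bm A)=([\mu_c^m],[a_{cc'l}])\in\mathbb{R}_+^D$, the intensity is
\begin{equation*}
\lambda_\theta(z)=\mu_\theta(z)+\sum_{x\in N}\phi_\theta(z,x),
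\end{equation*}
where, for $x=(m',c',t')$,
\[
\mu_\theta(z)=\mu_c^m,\qquad \phi_\theta(z,x)=\bm 1\{m=m',\,t>t'\}\sum_{l}a_{cc'l}\,g_l(t-t').
\]
Fix $B\ge1$ and let
\[
\Theta=\Bigl\{\theta\ge0:\ \sum_{c,l}a_{cc'l}\le B\text{ for every }c'\Bigr\}.
\]
The sums $\sum_{c,l}a_{cc'l}$ are the \emph{branching ratios}, and $\int\phi_\theta(z,x)\,dz\le B$ on $\Theta$.
The true parameter is $\theta_*\in\Theta$, and we abbreviate $\lambda_*,\mu_*,\phi_*$.
Let $\bar I=\E|N|$, which we assume to be positive.

We use the branching representation of \citet{hawkes1974}.
Generation $0$ is a Poisson process with intensity $\mu_*$.
Each event $x$ independently produces a Poisson process of children with intensity $\phi_*(\cdot,x)$, and $N$ is the union of all generations.
For $y\in N$, let $\gamma_y$ consist of $y$ and its descendants.
Let $\E_y$ be expectation over an independent tree $\gamma$ grown from $y$, and choose $\sigma\ge1$ with
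\begin{equation}\label{sigma}
\sup_{y}\E_y\,e^{|\gamma|/\sigma}\le2 .
\end{equation}
Such a $\sigma$ always exists.
If the true branching ratios are at most $\rho<1$, we may take $B=1$ and $\sigma=2/(1-\rho)^2$ (Section~\ref{s:facts}).
Throughout, $X\lesssim Y$ means $X\le\kappa Y$ for a constant $\kappa$ that \emph{depends only on $B$ and $\sigma$}.
The constants $\kappa_0,\kappa_1,\kappa_2,\Gamma$ below are of this kind.

\subsection{Barrier maximum likelihood estimation}
The negative log-likelihood is $\cL(\theta)=\int\lambda_\theta\,dz-\sum_{x\in N}\log\lambda_\theta(x)$.
We study
\begin{equation}\label{opt}
\hat\theta=\arg\min_{\theta\in\Theta}\Bigl\{\cL(\theta)-\sum_{j=1}^D\log\theta_j\Bigr\}.
\end{equation}
The objective is strictly convex with compact sublevel sets, so $\hat\theta$ is unique and positive.
It uses $B$ but not $\sigma$.
For a Poisson model, \eqref{opt} is the rule that adds one to every count.
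We call $\theta\in\Theta$ an \emph{approximate solution} if its objective is within $1$ of the minimum.
Our bounds hold for all approximate solutions, hence for any batch or stochastic solver run to this accuracy.

\subsection{Risk bounds}
Let $\kl(p,q)=p\log(p/q)-p+q$.
For fixed $\theta$, the total excess risk and the excess risk per event are
\[
\cK(\theta)=\E[\cL(\theta)-\cL(\theta_*)]=\E\int\kl(\lambda_*,\lambda_\theta)\,dz,\qquad \mathcal{E}(\theta)=\cK(\theta)/\bar I .
\]
Thus $\mathcal{E}(\hat\theta)$ evaluates the estimator on fresh sequences.
It is the quantity $\E[f(\hat\theta)-f(\theta_*)]$ of \citet{xu2018sup}, with the average over events read as expected total loss divided by expected number of events.
The plain MLE over $\Theta$ has infinite expected risk, because it returns $\bm U=\bm 0$ when $N=\emptyset$.

\begin{theorem}\label{main}
Let $M,C,L,T$, the kernels and $\theta_*\in\Theta$ be arbitrary, and let $\xi\ge3$.
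With probability at least $1-e^{-\xi}$, every approximate solution $\theta$ of \eqref{opt} satisfies
\begin{equation}\label{new}
\mathcal{E}(\theta)\lesssim\frac{\min\bigl\{D+\xi\log^{12}\xi,\ (D+\xi)\log(D+\xi)\bigr\}}{\bar I}.
\end{equation}
In particular, $\E\,\mathcal{E}(\hat\theta)\lesssim D/\bar I$.
\end{theorem}

\emph{Proof sketch.}
With the convention $0/0=0$, define
\[
\Delta(\theta)=\E\int\frac{(\lambda_*-\lambda_\theta)^2}{\lambda_*+\lambda_\theta}\,dz,\qquad
W_\theta(u)=\E\int\lambda_*\bm 1\{\lambda_*>u\lambda_\theta\}\,dz .
\]
The first is within a factor $2$ of the Hellinger risk $\E\int(\sqrt{\lambda_*}-\sqrt{\lambda_\theta})^2dz$.
The second counts the events whose intensity is underestimated by more than a factor $u$.
For $u_0\ge3$,
\begin{equation}\label{split}
\cK(\theta)\le4\Delta(\theta)\log u_0+\int_{u_0}^\infty W_\theta(u)\,\frac{du}{u}.
\end{equation}
Indeed, if $p\le3q$ then $\kl(p,q)\le(p-q)^2/q\le4(p-q)^2/(p+q)$.
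If $p>3q$ then $p\le4(p-q)^2/(p+q)$ and $\kl(p,q)\le p\log u_0+p\log_+(p/(u_0q))$.

Section~\ref{s:branch} shows that $\Delta(\hat\theta)\lesssim D+\xi$.
The barrier then forces most coordinates of $\hat\theta$ to lie within a large factor $v$ of a deterministic vector.
Locating $\hat\theta$ up to factors $v^2$ therefore costs entropy of order only $(D+\xi)(\log v)/v$.
This makes the leading term of $W_{\hat\theta}(u)$ decay as a power of $u$, so that the integral in \eqref{split} adds no logarithm to $D$.
The Supplementary Material contains the full proof, and also the proof of the following converse.

\begin{theorem}\label{lower}
(i) Let $T\ge2$ and $MT\ge D$.
There are bounded kernels such that every estimator $\tilde\theta$ has $\E\,\mathcal{E}(\tilde\theta)\ge\eta D/\bar I$ at some $\theta_*$ with branching ratios at most $1/2$.
Here $\eta>0$ is an absolute constant.

(ii) Let the kernels vanish on $[0,T/2]$, and fix a nonrandomized estimator $\tilde\theta$.
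For all large $\xi$ there is a $\theta_*$ with $\bm A=\bm 0$ such that $\mathcal{E}(\tilde\theta)\ge\xi\log\xi/(4\bar I)$ with probability greater than $e^{-\xi}$.
\end{theorem}

\section{Assistance from Branching}\label{s:branch}
\subsection{The effects of branching on concentration}
The likelihood compares intensities along the observed history, whereas the risk compares them along a fresh one.
To pass from one to the other we need concentration for nonlinear functions of $N$, with variance controlled by the mean.

\begin{definition}
A measurable function $H\ge0$ of finite subsets of $\cZ$ is \emph{$b$-regular} if $|H(N)-H(N\setminus\gamma)|\le b|\gamma|$ whenever $\gamma\subset N$, and if, for every rooted forest with vertex set $N$,
\[
\sum_{y\in N}\frac{(H(N)-H(N\setminus\gamma_y))^2}{|\gamma_y|^4}\le b\,H(N).
\]
\end{definition}

\begin{theorem}\label{conc}
Let $H$ be $b$-regular and $\kappa_0=2(8\sigma)^4$.
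For $|s|\le1/(2\kappa_0b)$,
\begin{equation}\label{mgf}
\log\E e^{sH}\le\frac{s\,\E H}{1-\kappa_0bs}\le s\,\E H+2\kappa_0bs^2\,\E H .
\end{equation}
Hence, for $u>0$, each of the inequalities $H\le2\E H+2\kappa_0bu$ and $H\ge\frac23\E H-2\kappa_0bu$ holds with probability at least $1-e^{-u}$.
\end{theorem}

We apply this to one family of functions.
Let $\cQ\subset\Theta$ be nonempty, compact and convex.
An \emph{assignment} gives a parameter $\theta^x\in\cQ$ to each event $x\in N$, and a parameter $\theta^0\in\cQ$ to the exogenous term.
At each $z$ it defines an array
\[
p_0=\mu_*(z),\quad q_0=\mu_{\theta^0}(z),\quad p_x=\phi_*(z,x),\quad q_x=\phi_{\theta^x}(z,x)\quad(x\in N).
\]
Let $p$ and $q$ be the sums of the $p_x$ and the $q_x$ over $N\cup\{0\}$.
Put $d=p-q$, $V=p+q$ and $S=\sum_{x\in N}(p_x-q_x)^2$.
For $\beta\ge3$, let
\[
\psi_1=d^2/V,\qquad\psi_2=S/V,\qquad\psi_3=(p-\beta q)_+ .
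\]

\begin{lemma}\label{reg}
Let $\alpha_1,\alpha_2>0$, $\alpha_3\ge0$ and $\alpha=\alpha_1+\alpha_2+\beta\alpha_3$.
Then
\begin{equation}\label{H}
H(N)=\min_{\text{assignments}}\int(\alpha_1\psi_1+\alpha_2\psi_2+\alpha_3\psi_3)\,dz
\end{equation}
is $b$-regular with $b\lesssim\alpha^2/\min\{\alpha_1,\alpha_2\}$.
\end{lemma}

The constant $b$ does not depend on the size of $\cQ$.
This will let us treat a large set of parameters with one application of Theorem~\ref{conc}.
For $\cQ=\{\theta\}$, write $F_\theta=\int\psi_1\,dz$ and $F^+_\theta=\int(\psi_1+\psi_2)\,dz$, so that $\E F_\theta=\Delta(\theta)$.

\begin{lemma}\label{mean}
For every $\theta\in\Theta$, $\E F_\theta^+\le5B\,\Delta(\theta)$.
\end{lemma}

These three results are proved in the Supplementary Material.
They control the log-likelihood ratio $\ell(\theta)=\cL(\theta_*)-\cL(\theta)$, which is concave and vanishes at $\theta_*$.

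\begin{corollary}\label{point}
There is $\kappa_1\ge1$ such that, for each $\theta\in\Theta$ and $u>0$,
\begin{align}
\PP\bigl(\ell(\theta)>4u-\Delta(\theta)/\kappa_1\bigr)&\le e^{-u},\label{pa}\\
\PP\bigl(F^+_\theta>\kappa_1(\Delta(\theta)+u)\bigr)&\le e^{-u},\label{pb}\\
\PP\bigl(\ell(\tfrac{\theta+\theta_*}{2})<-\kappa_1(\Delta(\theta)+u)\bigr)&\le2e^{-u}.\label{pc}
\end{align}
\end{corollary}
\begin{proof}
By Lemmas~\ref{reg} and~\ref{mean}, both $F_\theta^+$ and $F_\theta+F_\theta^+$ are $b$-regular with $b\lesssim1$ and have mean $\lesssim\Delta(\theta)$.
Theorem~\ref{conc} gives \eqref{pb}.
Since $F_\theta$ is their difference, \eqref{mgf} and Cauchy--Schwarz give $\log\E e^{-s(F_\theta-\Delta(\theta))}\lesssim s^2\Delta(\theta)$ for small $s>0$.
So $\E e^{-F_\theta/4}\le\E e^{-sF_\theta}\le e^{-s\Delta(\theta)/2}$ for some $s\in(0,1/4]$ depending only on $B,\sigma$.

For predictable $f$ with values in $[-\infty,\infty)$, the exponential supermartingale of a point process~\citep{bremaud1981} gives
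\begin{equation}\label{super}
\E\exp\Bigl(\sum_{x\in N}f(x)-\int(e^f-1)\lambda_*\,dz\Bigr)\le1 .
\end{equation}
For $f=\frac12\log(\lambda_\theta/\lambda_*)$, the exponent is $\frac12\ell(\theta)+\frac12\int(\sqrt{\lambda_\theta}-\sqrt{\lambda_*})^2dz\ge\frac12\ell(\theta)+\frac14F_\theta$.
By Cauchy--Schwarz, $\E e^{\ell(\theta)/4}\le(\E e^{-F_\theta/4})^{1/2}\le e^{-s\Delta(\theta)/4}$, which gives \eqref{pa}.
For $\bar\theta=(\theta+\theta_*)/2$ and $f=\log(\lambda_*/\lambda_{\bar\theta})$, the exponent is $-\ell(\bar\theta)-F_\theta/2$.
Markov's inequality and \eqref{pb} give \eqref{pc}, after enlarging $\kappa_1$.
\end{proof}

\subsection{Branching-assisted localization}
Concavity makes these bounds uniform in $\theta$ at a cost of order $D$.

\begin{theorem}\label{loc}
There is $\Gamma\ge1$ such that, for $r\ge D$, with probability at least $1-8e^{-r}$, every $\theta\in\Theta$ with $\ell(\theta)\ge-r$ satisfies
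\[
\Delta(\theta)\le\Gamma r,\qquad\ell(\theta)\lesssim r,\qquad F_\theta^+\lesssim r .
\]
\end{theorem}
\begin{proof}
Let $\theta''$ be the midpoint of $\theta,\theta'\in\Theta$, and mark the associated quantities with primes.
For $\psi=\psi_1$ and for $\psi=\psi_1+\psi_2$, we claim that
\begin{equation}\label{reflect}
\psi\le32(\psi'+\psi'').
\end{equation}
Since $V\psi$ is a squared seminorm of an affine function of $\theta$, we have $V\psi\le8V''\psi''+2V'\psi'$.
This proves \eqref{reflect} when $V'\le4V$.
Otherwise $q'>3p$, and $\psi'\ge V'/4>V\ge\psi/2$.

The map $q\mapsto(p-q)^2/(p+q)$ is convex, $3$-Lipschitz and at least $q-3p$.
Hence $\Delta$ is convex and continuous, and $\BB_r=\{\theta\in\Theta:\Delta(\theta)\le r\}$ is compact and convex with positive volume.
Convexity and $\Delta(\theta_*)=0$ give $\theta_*+(\BB_{\Gamma r}-\theta_*)/\Gamma\subset\BB_r$.
Therefore $\vol\,\BB_{\Gamma r}\le\Gamma^D\vol\,\BB_r$.

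Let $\mathcal{G}$ be the set of $\theta'\in(\theta_*+\BB_r)/2\subset\BB_r$ with $\ell(\theta')\ge-2\kappa_1r$ and $F^+_{\theta'}\le2\kappa_1r$.
By \eqref{pb} and \eqref{pc}, each $\theta'$ fails these conditions with probability at most $3e^{-r}$.
By Fubini's theorem and Markov's inequality, $\vol\,\mathcal{G}\ge2^{-D-1}\vol\,\BB_r$ with probability at least $1-6e^{-r}$.

Put $u=r+r\log(8\Gamma)$.
Call $\theta''\in\BB_{\Gamma r}$ bad if the event in \eqref{pa} or \eqref{pb} occurs for $\theta''$ and $u$.
In the same way, with probability at least $1-2e^{-r}$, the bad points have volume less than $(8\Gamma)^{-r}\vol\,\BB_{\Gamma r}$.

Suppose both events hold, and take any $\theta\in\BB_{\Gamma r}$.
The set $(\theta+\mathcal{G})/2\subset\BB_{\Gamma r}$ has volume at least $\frac12(4\Gamma)^{-D}\vol\,\BB_{\Gamma r}\ge(8\Gamma)^{-r}\vol\,\BB_{\Gamma r}$.
So for some $\theta'\in\mathcal{G}$ the midpoint $\theta''$ is not bad.
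By \eqref{reflect}, $F^+_\theta\le32\kappa_1(2r+\Gamma r+u)$ and $\Delta(\theta)\le32(r+\Delta(\theta''))$.
By concavity,
\[
\ell(\theta)\le2\ell(\theta'')-\ell(\theta')\le8u+4\kappa_1r-\frac{\Delta(\theta)}{16\kappa_1}.
\]
Choose $\Gamma$ with $\Gamma/(16\kappa_1)>9+8\log(8\Gamma)+4\kappa_1$.
Then $\ell\lesssim r$ and $F^+\lesssim r$ on $\BB_{\Gamma r}$, and $\ell<-r$ wherever $\Delta=\Gamma r$.
If $\ell(\theta)\ge-r$, then $\ell\ge-r$ on the segment from $\theta_*$ to $\theta$.
This segment cannot meet $\{\Delta=\Gamma r\}$, so $\theta\in\BB_{\Gamma r}$.
\end{proof}

This already improves \eqref{old} for the unpenalized MLE over any subset of $\Theta$ that contains $\theta_*$.

\begin{corollary}\label{mle}
Let $\xi\ge3$.
With probability at least $1-e^{-\xi}$, every $\theta\in\Theta$ with $\cL(\theta)\le\cL(\theta_*)$ has $\Delta(\theta)\lesssim D+\xi$.
If also $\mu_\theta\ge\lambda_0>0$, then
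\[
\mathcal{E}(\theta)\lesssim\frac{D+\xi}{\bar I}\,\log\Bigl(3+\frac{\E\int\lambda_*^2\,dz}{\lambda_0D}\Bigr).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{loc} with $r=D+\xi+3$.
In \eqref{split}, use $W_\theta(u)\le\E\int\lambda_*^2\,dz/(u\lambda_0)$ and let $u_0$ be the argument of the logarithm.
\end{proof}

A superposition of the agents into $M'$ groups is an $M'$-agent Hawkes process with the same $\bm A$ \citep[Theorem 3.1]{xu2018sup}.
It also has the same $B$, $\sigma$ and $\bar I$, so our bounds apply to it with $D=C(M'+CL)$.
The risk then refers to predicting the merged sequences.

\subsection{The cost of generality}
Our constants depend on $B$ and $\sigma$, and we do not determine the sharp dependence.
For critical or supercritical processes $\sigma$ grows with $T$, so the bounds are not uniform in the horizon.
The exponent $12$ in \eqref{new} is not optimized.
By Theorem~\ref{lower}(ii) it cannot be less than $1$, and the second bound in \eqref{new} attains $1$ when $\xi\ge D$.
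For $\xi\le D/\log^{12}D$ the bound is of order $D/\bar I$, so a gap remains only between these two ranges.
Finally, we assume that the model is correctly specified.

\section{Related Work}
\subsection{Learning Hawkes processes}
The asymptotic theory of the MLE goes back to \citet{ogata1978}.
The work in \citep{davis2026} gives a high-probability parameter error of order $\sqrt{\log T/T}$ for large $T$.
It assumes fixed dimension, compactly supported kernels, intensities bounded away from zero and nonsingular Fisher information.
Posterior contraction is studied in \citep{donnet2020}, with constants that depend on the true process.
In high dimension, \citet{hansen2015} and \citet{bacry2020} prove oracle inequalities for penalized least squares under conditions on a Gram matrix.
These adapt to sparsity, which our bounds do not, but they do not control the logarithmic loss.
The least-squares counterpart of \eqref{old} appears in \citep{xu2018ben}.

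\subsection{Logarithmic loss and concentration}
For $n$ independent draws from $D$ symbols, \citet{mourtada2025} shows that the add-one estimator has risk $\mathcal{O}((D+\xi\log\xi)/n)$ with probability $1-e^{-\xi}$, and that the term $\xi\log\xi$ is needed without tuning to $\xi$.
Theorem~\ref{lower}(ii) adapts that observation.
For mixtures of $D$ arbitrary densities, \citet{compton2026} obtain the optimal rate $(D+\xi\log D)/n$ by aggregating over an exponentially large cover.
Their work is the closest to ours in method, and we use two of its ideas: comparing the volumes of convex Hellinger balls, and covering such a ball by coordinatewise ratios.
Their guarantees require independent observations.
Ours apply even to a single dependent sequence, and covers enter only in the analysis.
Integrating pointwise likelihood bounds over a neighbourhood is familiar from Bayesian analysis~\citep{zhang2006}.

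Theorem~\ref{conc} follows the entropy method for self-bounding functions~\citep{blm2013}.
For Poisson processes, \citet{bachmann2016} combine the inequality of \citet{wu2000} with the Mecke formula.
We do this one generation at a time and discount each subtree by its size.
Other functional inequalities for point processes are given in \citep{flint2019}, and exponential moments of Hawkes clusters are studied in \citep{leblanc2025}.

\section{Conclusions}
A logarithmic barrier gives maximum likelihood estimation of multi-agent Hawkes processes the optimal expected excess risk, of order $C(M+CL)/\bar I$.
No lower bound on the intensities, upper bound on the exogenous rates or kernels, or curvature condition is needed.
The exact deviation term and the sharp behaviour near criticality remain open.

\newpage
\section{Supplementary Material}
\subsection{Proof of Theorem~\ref{main}}
Put $r=4D+\xi$, $\hat\lambda=\lambda_{\hat\theta}$ and $\chi(u)=u-1-\log u\ge0$.
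We work on the event of Theorem~\ref{loc}, and discard further events of small probability as we go.

\paragraph{Step 1: consequences of the barrier.}
First-order optimality in \eqref{opt} says that $\nabla\ell(\hat\theta)^\top(\theta-\hat\theta)+\sum_j(\theta_j/\hat\theta_j-1)\le0$ for $\theta\in\Theta$.
When $\ell(\theta)>-\infty$, this is the same as
\begin{equation}\label{kkt}
\sum_{x\in N}\chi\Bigl(\frac{\lambda_\theta(x)}{\hat\lambda(x)}\Bigr)+\sum_j\frac{\theta_j}{\hat\theta_j}\le D+\ell(\hat\theta)-\ell(\theta).
\end{equation}
Taking $\theta=\theta_*$ shows that $\ell(\hat\theta)\ge-D$.
Theorem~\ref{loc} and \eqref{kkt} now give
\begin{equation}\label{basic}
\hat\theta\in\BB_{\Gamma r},\qquad\ell(\hat\theta)\lesssim r,\qquad F^+_{\hat\theta}\lesssim r,\qquad\sum_{x\in N}\chi\bigl(\lambda_*(x)/\hat\lambda(x)\bigr)\lesssim r .
\end{equation}

Let $\theta^\circ$ maximize $\sum_j\log\theta_j$ over $\BB_{\Gamma r}$.
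This vector is deterministic and positive, and its optimality condition gives $\sum_j\hat\theta_j/\theta_j^\circ\le D$.
By \eqref{pc}, $-\ell((\theta^\circ+\theta_*)/2)\lesssim r$ except with probability $2e^{-r}$.
Using this midpoint in \eqref{kkt}, we obtain a constant $\kappa_2\ge1$ with
\begin{equation}\label{centre}
\theta_*\le\kappa_2r\,\hat\theta,\qquad
\hat\theta\in\mathcal{S}:=\Bigl\{\theta\in\Theta:\ \sum_j\Bigl(\frac{\theta_j}{\theta_j^\circ}+\frac{\theta_j^\circ}{\theta_j}\Bigr)\le\kappa_2r\Bigr\}.
\end{equation}
In particular, $W_{\hat\theta}(u)=0$ for $u\ge\kappa_2r$.

\paragraph{Step 2: coarse cells.}
Let $v=2^k$ with $k\ge1$.
We cover $\mathcal{S}$ by deterministic compact convex sets $\cQ\subset\Theta$, called $v$-cells, such that
\begin{equation}\label{cells}
\theta\le v^2\theta'\ \text{ for all }\theta,\theta'\in\cQ,\qquad\log\#\{v\text{-cells}\}\lesssim\frac{r\log v}{v}.
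\end{equation}
Give the interval $[1/v,v]$ the label $0$.
For $n>k$, give $(2^{n-1},2^n]$ the label $n$ and $[2^{-n},2^{1-n})$ the label $-n$.
For $\theta\in\mathcal{S}$, let $n_j$ be the label of the interval containing $\theta_j/\theta_j^\circ$.
Each label vector that occurs defines a cell, namely the corresponding closed box intersected with $\Theta$.
The first property in \eqref{cells} is immediate.
Every such vector satisfies $\sum_{j:n_j\ne0}2^{|n_j|}\le2\kappa_2r$.
Weighting a nonzero label $n$ by $v^{-2^{|n|}/v}$, we see that the number of vectors is at most
\[
v^{2\kappa_2r/v}\Bigl(1+2\sum_{n>k}v^{-2^n/v}\Bigr)^D\le v^{2\kappa_2r/v}(1+2/v)^D .
\]
This proves the second property.

\paragraph{Step 3: underestimation along the observed history.}
Let $h\in\{2,4,8,\dots\}$, $\xi_h=\xi+\log h$ and $\beta=4h^5$.
For an $h^2$-cell $\cQ$, let $\theta^+\in\mathbb{R}_+^D$ be its coordinatewise maximum, and let $\Omega_\cQ=\{z:\lambda_*(z)>4h\lambda_{\theta^+}(z)\}$.
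This set is predictable.
Apply \eqref{super} with $f=-\bm 1_{\Omega_\cQ}$ and take a union bound using \eqref{cells}.
Except with probability $e^{-\xi}/h$, all $h^2$-cells satisfy
\[
\int_{\Omega_\cQ}\lambda_*\,dz\lesssim|N\cap\Omega_\cQ|+r/h+\xi_h .
\]
Take a cell containing $\hat\theta$.
Then $\hat\theta\le\theta^+\le h^4\hat\theta$, so $\{\lambda_*>\beta\hat\lambda\}\subset\Omega_\cQ\subset\{\lambda_*>4h\hat\lambda\}$.
Since $\chi(u)\ge u/2$ for $u\ge8$, \eqref{basic} gives $|N\cap\Omega_\cQ|\lesssim r/h$.
Therefore
\begin{equation}\label{insample}
\int(\lambda_*-\beta\hat\lambda)_+\,dz\lesssim r/h+\xi_h .
\end{equation}

\paragraph{Step 4: underestimation along a fresh history.}
For each $h^{13}$-cell $\cQ$, let $H_\cQ$ be the function \eqref{H} with this $\beta$ and $(\alpha_1,\alpha_2,\alpha_3)=(1/h,1/h,1)$.
It is $b$-regular with $b\lesssim h^{11}$.
By \eqref{cells}, $b\log\#\{h^{13}\text{-cells}\}\lesssim r/h$.
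By Theorem~\ref{conc} and a union bound, except with probability $e^{-\xi}/h$, all these cells satisfy
\[
\E H_\cQ\lesssim H_\cQ(N)+r/h+h^{11}\xi_h .
\]
Take a cell containing $\hat\theta$.
The assignment that uses $\hat\theta$ everywhere, together with \eqref{basic} and \eqref{insample}, gives
\[
H_\cQ(N)\le F^+_{\hat\theta}/h+\int(\lambda_*-\beta\hat\lambda)_+\,dz\lesssim r/h+\xi_h .
\]
On the other hand, for any finite set $N'$, every assignment from $\cQ$ has $q\le h^{26}\lambda_{\hat\theta}$, with intensities now computed from $N'$.
Hence $\psi_3\ge\frac12\lambda_*\bm 1\{\lambda_*>8h^{31}\lambda_{\hat\theta}\}$.
Averaging over an independent copy $N'$ of the data, with $\hat\theta$ and $\cQ$ held fixed, yields
\begin{equation}\label{tail}
W_{\hat\theta}(8h^{31})\le2\,\E H_\cQ\lesssim r/h+h^{11}\xi_h .
\end{equation}

\paragraph{Step 5: summation.}
Over all $h$, the discarded events have total probability at most $10e^{-r}+2e^{-\xi}\le12e^{-\xi}$.
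Let $h_*$ be the least power of two with $h_*\ge\log r$.
The function $W_{\hat\theta}$ is nonincreasing and vanishes beyond $\kappa_2r$.
Split the integral below at the points $8h^{31}$, for $h=2,4,\dots,h_*$.
By \eqref{tail},
\begin{equation}\label{sum}
\int_{2^{34}}^\infty W_{\hat\theta}(u)\frac{du}{u}
\lesssim\sum_{h<h_*}\Bigl(\frac rh+h^{11}\xi_h\Bigr)+\Bigl(\frac r{h_*}+h_*^{11}\xi_{h_*}\Bigr)\log r
\lesssim r+\xi\log^{12}r .
\end{equation}

Now let $\theta$ be an approximate solution.
By convexity of $\cL$ and optimality of $\hat\theta$, its objective gap is at least $\sum_j\chi(\theta_j/\hat\theta_j)$.
Thus $\hat\theta/8\le\theta\le4\hat\theta$.
It follows that $W_\theta(u)\le W_{\hat\theta}(u/8)$ and $\ell(\theta)\ge\ell(\hat\theta)-1-D\log4\ge-r$.
Theorem~\ref{loc} gives $\Delta(\theta)\lesssim r$.

In \eqref{split}, the choice $u_0=8\kappa_2r$ gives $\cK(\theta)\lesssim r\log r$.
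The choice $u_0=2^{37}$ and \eqref{sum} give $\cK(\theta)\lesssim r+\xi\log^{12}r$.
The last term is $\lesssim D$ if $\xi\le\sqrt D$, and $\lesssim\xi\log^{12}\xi$ otherwise.
Replacing $\xi$ by $\xi+3$ removes the factor $12$ from the failure probability and proves \eqref{new}.
Integrating the tail over $\xi$ gives the bound in expectation.\qed

\subsection{Proof of Theorem~\ref{lower}}
(i) We use Assouad's method.
Take $g_l=L\,\bm 1_{((l-1)/L,\,l/L]}$.
Put $\epsilon_1^2=C/(8T)$ and $\epsilon_2^2=C^2L/(8MT)$, which are below $1$ because $MT\ge D$.
Consider the $2^D$ parameters with
\[
\mu_c^m\in\Bigl\{\frac1C,\frac{1+\epsilon_1}{C}\Bigr\},\qquad a_{cc'l}\in\Bigl\{\frac1{4CL},\frac{1+\epsilon_2}{4CL}\Bigr\}.
\]
Both $\sum_{c,l}a_{cc'l}$ and $\sum_{c',l}a_{cc'l}$ are at most $1/2$.
So for each of these parameters, $\lambda_*\ge1/C$ and $\E\lambda_*\le4/C$.

The Kullback--Leibler divergence between the laws of two of these processes is at most $C\,\E\int(\lambda_*-\lambda_\theta)^2dz$.
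If they differ in a single $\mu_c^m$, this equals $T\epsilon_1^2/C=1/8$.
If they differ in a single $a_{cc'l}$, then $|\lambda_*-\lambda_\theta|=\epsilon_2n/(4C)$ at $(m,c,t)$, where $n$ counts the events of agent $m$ and entity $c'$ in a window of length $1/L$.
We have $\E n\le4/(CL)$.
Apply \eqref{var} below to the untilted law, with $f$ the indicator of this window and $\|\Phi\|\le2^{-1/2}$.
It gives $\mathrm{Var}\,n\le(1-2^{-1/2})^{-2}\E n\le12\,\E n$, so $\E n^2\le64/(CL)$.
The divergence is then at most $4MT\epsilon_2^2/(C^2L)=1/2$.
By Pinsker's inequality, neighbouring laws are within $1/2$ in total variation.
Under the uniform prior, any estimator therefore misclassifies each coordinate with probability at least $1/4$ when rounded to the nearer of the two values.

Next we bound the risk from below.
Fix $m$ and $t\in[1,T]$.
The number of trees of agent $m$ that meet $[t-1,t)$ is Poisson with mean at most $4$, so this window is empty with probability at least $e^{-4}$.
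The mean number of childless generation-$0$ events with entity $c'$ and lag in the support of $g_l$ is at least $e^{-1/2}/(CL)$.
So the window contains one such event and nothing else with probability at least $e^{-9/2}/(CL)$.
On these disjoint events, $\lambda_\theta(m,c,t)$ equals $\mu_c^m$ and $\mu_c^m+La_{cc'l}$, respectively.

Let $\varrho(u)=\min\{u^2,1\}$, so that $\varrho(u-u')\le2\varrho(u)+2\varrho(u')$.
For $p\in[1/C,3/C]$ and $q\ge0$, $\kl(p,q)\ge(\sqrt p-\sqrt q)^2\gtrsim\varrho(C(p-q))/C$.
Hence, with absolute constants, every $\theta\ge0$ satisfies
\[
\cK(\theta)\gtrsim\frac TC\sum_{m,c}\varrho\bigl(C(\mu_c^m-\mu_{*c}^m)\bigr)+\frac{MT}{C^2L}\sum_{c,c',l}\varrho\bigl(CL(a_{cc'l}-a_{*cc'l})\bigr).
\]
Each misclassified coordinate contributes at least $1/512$ to the right side.
Averaging over the prior proves (i).

(ii) Let $\mu_1^1=(\xi-1)/T$, with all other parameters zero.
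Then $N=\emptyset$ with probability $e^{1-\xi}$.
On this event the estimate of $\mu_1^1$ is a number $\bar\mu$ that does not depend on $\xi$.
No excitation acts before time $T/2$, so $\cK(\tilde\theta)\ge\frac12\kl(\xi-1,T\bar\mu)\ge\frac14\xi\log\xi$ for large $\xi$.\qed

\subsection{Proof of Theorem~\ref{conc}}
Write $\Ent\,Z=\E[Z\log Z]-\E Z\log\E Z$.
We use two facts about a Poisson process $\Pi$ with finite diffuse intensity measure $\nu$.
The Mecke formula \citep[Theorem 4.1]{last2017} states that
\[
\E\sum_{y\in\Pi}f(\Pi\setminus\{y\},y)=\E\int f(\Pi,y)\,\nu(dy)\qquad(f\ge0).
\]
The inequality of \citet{wu2000} states that, for positive integrable $f$,
\[
\Ent\,f(\Pi)\le\E\int\kl\bigl(f(\Pi\cup\{y\}),f(\Pi)\bigr)\,\nu(dy).
\]

Let $N_k$ be generation $k$, and let $\mathcal{F}_k$ be generated by $N_0,\dots,N_k$, with $\mathcal{F}_{-1}$ trivial.
Given $\mathcal{F}_{k-1}$, $N_k$ is Poisson with intensity $\nu_k$, where $\nu_0=\mu_*$ and $\nu_k=\sum_{x\in N_{k-1}}\phi_*(\cdot,x)$.
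Note that $\sum_k\nu_k=\lambda_*$.
Given $\mathcal{F}_{k-1}$, the trees rooted in $N_k$ also form a Poisson process.
Applying the Mecke formula to it and summing over $k$ gives
\begin{equation}\label{mecke}
\E\sum_{y\in N}f(N\setminus\gamma_y,\gamma_y)=\E\int\lambda_*(y)\,\E_yf(N,\gamma)\,dy\qquad(f\ge0).
\end{equation}

Let $Z(N)=e^{sH(N)}$ with $|s|b\le1/(2\sigma)$.
By \eqref{sigma}, $\E e^{|N|/\sigma}\le\exp\int\mu_*\,dz$, so $Z\in L^2$.
Apply Wu's inequality, given $\mathcal{F}_{k-1}$, to $Z_k=\E[Z\mid\mathcal{F}_k]$ as a function of $N_k$.
Adding $y$ to $N_k$ changes $Z_k$ to $\E[\E_yZ(N\cup\gamma)\mid\mathcal{F}_k]$.
Since $\kl$ is jointly convex, Jensen's inequality gives
\[
\E[Z_k\log Z_k]-\E[Z_{k-1}\log Z_{k-1}]\le\E\int\nu_k(y)\,\kl\bigl(\E_yZ(N\cup\gamma),Z(N)\bigr)dy .
\]
Sum over $k$, using $Z_k\to Z$ in $L^2$ and $\kl(p,q)\le(p-q)^2/q$.
With $Y=H(N\cup\gamma)-H(N)$, we get
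\[
\Ent\,Z\le\E\int\lambda_*(y)\,Z(N)\bigl(\E_y[e^{sY}-1]\bigr)^2dy .
\]
Since $|e^u-1|\le|u|e^{(u+|u|)/2}$ and $|sY|\le|\gamma|/(2\sigma)$, Cauchy--Schwarz gives
\[
\bigl(\E_y[e^{sY}-1]\bigr)^2\le s^2\,\E_y\bigl[|\gamma|^4e^{|\gamma|/(2\sigma)}\bigr]\,\E_y\bigl[e^{sY}Y^2/|\gamma|^4\bigr].
\]
The first expectation on the right is at most $\kappa_0$, by \eqref{sigma}.
Also $Z(N)e^{sY}=Z(N\cup\gamma)$.
Thus \eqref{mecke} and regularity give
\[
\Ent\,Z\le\kappa_0s^2\,\E\Bigl[Z\sum_{y\in N}\frac{(H(N)-H(N\setminus\gamma_y))^2}{|\gamma_y|^4}\Bigr]\le\kappa_0bs^2\,\E[HZ].
\]
For $\varphi(s)=\log\E e^{sH}$, this says that $(\varphi(s)/s)'\le\kappa_0b\,\varphi'(s)$.
Integrate between $0$ and $s$, using $\varphi(s)/s\to\E H$ at $0$.
For either sign of $s$ we obtain $(1-\kappa_0bs)\varphi(s)\le s\,\E H$, which is \eqref{mgf}.
Markov's inequality at $s=\pm1/(2\kappa_0b)$ gives the tail bounds.\qed

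\subsection{Proof of Lemma~\ref{reg}}
Write $J$ for the integral in \eqref{H}.
It is continuous in the assignment, so the minimum is attained and $H$ is measurable.
Each $\psi_i$ is convex in the nonnegative array $(p_x,q_x)_x$.
Fix $N$, an optimal assignment $\pi$ for $N$, and $\gamma\subset N$.
At each $z$, put
\[
w=\sum_{x\in\gamma}(p_x+q_x),\qquad\varepsilon=\sum_{x\in\gamma}|p_x-q_x|\le w,\qquad\omega=\frac{(|d|+\sqrt S+\varepsilon)\,w}{V}\le3w .
\]
We first show that
\begin{equation}\label{incr}
|H(N)-H(N\setminus\gamma)|\le4\alpha\int\omega\,dz .
\end{equation}
We will use that $p>\beta q$ implies $d\ge V/2$, and hence $w\le2\omega$.

\paragraph{Upper bound on $H(N\setminus\gamma)$.}
Restrict $\pi$ to $N\setminus\gamma$, and mark the resulting quantities with primes.
Then $V=V'+w$, $|d-d'|\le\varepsilon$ and $0\le S-S'\le\varepsilon^2$.
Also $|d'|\le V'$ and $\sqrt{S'}\le V'$.
Hence
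\[
\psi_1'-\psi_1=\frac{d'^2-d^2}{V}+\frac{d'^2}{V'}\cdot\frac wV\le3\omega,\qquad
\psi_2'-\psi_2\le\frac{S'}{V'}\cdot\frac wV\le\omega .
\]
If $\psi_3'>0$, then $V'\le2d'\le2(|d|+\varepsilon)$, and
\[
\psi_3'-\psi_3\le\beta\min\{w,V'\}\le2\beta wV'/V\le4\beta\omega .
\]
If $\psi_3'=0$, the difference is nonpositive.
So $H(N\setminus\gamma)-H(N)\le4\alpha\int\omega\,dz$.

\paragraph{Lower bound on $H(N\setminus\gamma)$.}
Let $\pi'$ be optimal for $N\setminus\gamma$.
For $s\in(0,1)$, let $X_s$ be the array of the assignment that equals $\pi$ on $\gamma$ and $(1-s)\pi+s\pi'$ elsewhere.
This assignment is feasible because $\cQ$ is convex, so $J(X_s)\ge H(N)$.
Obtain $Y_s$ from $X_s$ by multiplying $(p_x,q_x)$ by $1-s$ for each $x\in\gamma$.
Then $Y_s$ is a convex combination of the two optimal arrays, the second padded with zeros.
So $J(Y_s)\le(1-s)H(N)+sH(N\setminus\gamma)$, and
\[
H(N)-H(N\setminus\gamma)\le\bigl(J(X_s)-J(Y_s)\bigr)/s .
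\]
Each $\psi_i$ is convex in the multiplier applied to the entries in $\gamma$.
Thus $(\psi_i(X_s)-\psi_i(Y_s))/s$ is at most the left derivative at multiplier $1$.
For $i=1,2,3$ these derivatives are at most
\[
2|d|\varepsilon/V,\qquad2\varepsilon^2/V,\qquad w\,\bm 1\{p>\beta q\},
\]
evaluated at $X_s$.
Each is at most $2\omega(X_s)$.
As $s\to0$, $\omega(X_s)\to\omega$ pointwise, and $\omega(X_s)\le3w$.
Dominated convergence completes the proof of \eqref{incr}.

\paragraph{Regularity.}
Since $\int w\,dz\le2B|\gamma|$, \eqref{incr} gives $|H(N)-H(N\setminus\gamma)|\le24B\alpha|\gamma|$.
For $x\in N$, define, under the assignment $\pi$,
\[
\zeta_x=\int\Bigl[\frac{(d^2+S)(p_x+q_x)}{V^2}+\frac{(p_x-q_x)^2}{V}\Bigr]dz .
\]
Then $\sum_x\zeta_x\le\int(\psi_1+2\psi_2)\,dz\le2H(N)/\min\{\alpha_1,\alpha_2\}$.
Using $w\le V$ and $\varepsilon^2\le|\gamma|\sum_{x\in\gamma}(p_x-q_x)^2$, we get
\[
\Bigl(\int\omega\,dz\Bigr)^2\le\int w\,dz\int\frac{\omega^2}{w}\,dz\le6B|\gamma|^2\sum_{x\in\gamma}\zeta_x .
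\]
In any forest, the subtrees $\gamma_y$ that contain a given $x$ are strictly nested.
Their sizes are distinct, so $\sum_{y:\,x\in\gamma_y}|\gamma_y|^{-2}\le2$.
Therefore
\[
\sum_{y\in N}\frac{(H(N)-H(N\setminus\gamma_y))^2}{|\gamma_y|^4}\le192B\alpha^2\sum_x\zeta_x\le\frac{384B\alpha^2}{\min\{\alpha_1,\alpha_2\}}\,H(N).
\]
This last constant exceeds $24B\alpha$, so it serves as $b$.\qed

\subsection{Proof of Lemma~\ref{mean}}
Fix $z$.
Regard $f(x)=p_x-q_x$ and $w(x)=p_x+q_x$ as functions on $\cZ$, and write $N(f)=\sum_{x\in N}f(x)$.
Then $S=N(f^2)$, while $d$ and $V$ differ from $N(f)$ and $N(w)$ by constants.
For $s>0$, let $\widetilde\PP$ have density proportional to $e^{-sN(w)}$ with respect to $\PP$.
We will show that
\begin{equation}\label{tilt}
\widetilde\E\,N(f^2)\le(1+\sqrt B)^2\,\widetilde{\mathrm{Var}}\,N(f).
\end{equation}
This implies $\E[Se^{-sV}]\le4B\,\E[d^2e^{-sV}]$.
Integrating over $s>0$ gives $\E\psi_2\le4B\,\E\psi_1$, and integrating over $z$ proves the lemma.

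Tilting a Poisson process by a product of weights over its points multiplies its intensity by the weight.
Apply this to the trees rooted in generation $0$, and then recursively to the trees rooted at the children of each event.
Under $\widetilde\PP$, $N$ is therefore again a Poisson branching process.
Its generation-$0$ intensity is $k\mu_*$ and its offspring intensity is $\tilde\phi(y,x)=k(y)\phi_*(y,x)$, where $k(y)=\E_ye^{-s\gamma(w)}\le e^{-sw(y)}$.

Let $\Lambda$ be its mean intensity, let $\|\cdot\|$ be the norm of $L^2(\Lambda)$, and put $(\Phi u)(x)=\int u(y)\tilde\phi(y,x)\,dy$.
We have $(\Phi u)^2\le B\,\Phi(u^2)$ and $\int\tilde\phi(y,x)\Lambda(x)\,dx\le\Lambda(y)$.
Hence $\|\Phi\|\le\sqrt B$.

Let $\bar f(y)=\widetilde\E_y\gamma(f)$.
Since $|f|\le w$ and $\widetilde\E N(w)^2<\infty$, we have $f\in L^2(\Lambda)$.
Since $\Phi w\le B/s$ and the mean tree size is bounded, $\bar f-f$ is bounded, and so $\bar f\in L^2(\Lambda)$.
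Now $\widetilde\E[N(f)\mid\mathcal{F}_j]=\sum_{i<j}N_i(f)+N_j(\bar f)$, and $N_j$ is conditionally Poisson.
The $j$-th increment of this martingale thus has variance $\widetilde\E N_j(\bar f^2)$.
Summing over $j$, and separately decomposing a tree at its root, we obtain
\begin{equation}\label{var}
\widetilde{\mathrm{Var}}\,N(f)=\|\bar f\|^2,\qquad f=\bar f-\Phi\bar f .
\end{equation}
Hence $\widetilde\E N(f^2)=\|f\|^2\le(1+\sqrt B)^2\|\bar f\|^2$, which is \eqref{tilt}.
For bounded $f$, the same argument gives \eqref{var} without tilting.\qed

\subsection{The Size of a Cascade}\label{s:facts}
We verify the claims after \eqref{sigma} by the standard generating-function argument.
Let $f_n(y)$ be the expectation of $e^{sX}$, where $X$ counts the first $n$ generations of the tree grown from $y$.
Then $f_0=1$ and
\[
f_{n+1}(y)=\exp\Bigl(s+\int(f_n(z)-1)\phi_*(z,y)\,dz\Bigr).
\]
By induction and monotone convergence, any $f\ge1$ that is not increased by this map is an upper bound on $\E_ye^{s|\gamma|}$.

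If the branching ratios are at most $\rho<1$, take $s=(1-\rho)^2/2$ and $f=2-\rho$.
This works because $\log(2-\rho)\ge(1-\rho)-(1-\rho)^2/2=s+\rho(1-\rho)$.

In general, choose $a>0$ with $B\max_l\int_0^Tg_l(t)e^{-at}dt\le1/2$, and let $s=e^{-aT}/8$.
At time $t$, put $u=se^{a(T-t)}\le1/8$ and $f=1+4u\le2$.
The map sends $f$ to at most $e^{s+2u}\le e^{3u}\le1+4u$.
So \eqref{sigma} holds with $\sigma=8e^{aT}$.\qed

\end{document}
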